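\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\DeclareMathOperator{\E}{E}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Smoothness-Adaptive Hierarchical Online Learning\\ with Optimal Regret in Mobile Crowdsourcing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In mobile crowdsourcing, a platform has to learn which workers perform well in which contexts. For $W$ workers, $T$ tasks and performances that are $\alpha$-H\"older in a $D$-dimensional context, Klos, Tekin, van der Schaar and Klein proved a regret bound of $O(W^2T^{\frac{2\alpha+D}{3\alpha+D}}\log T)$. Other bandit methods reach the optimal exponent of $T$, but they must be given the smoothness or they assume self-similarity. We show that neither is necessary. We propose a hierarchical algorithm that knows neither the exponent $\alpha$ nor the H\"older constant $L$. If workers are independent and at most $m$ are selected per task, its regret on every arrival sequence is
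\[
O\Bigl(\sqrt D\,L^{\frac{D}{2\alpha+D}}\,W^{\frac{\alpha}{2\alpha+D}}\,(mT)^{\frac{\alpha+D}{2\alpha+D}}+\sqrt{WmT}\,\log^3T\Bigr).
\]
The leading term has no logarithmic factor. Up to a factor $O(\sqrt D)$, it matches a lower bound for centralized algorithms that know $\alpha$ and $L$. We also obtain the optimal trade-off between regret and the number of quality assessments. Finally, we prove that such adaptation is impossible if arrivals may react to past selections.
\end{abstract}

\section{Introduction}
\textit{Mobile crowdsourcing} (MCS) distributes small tasks, such as image annotation, among the users of mobile devices. Whether a worker accepts a task, and how well the worker completes it, depends on the task and on the worker's current situation. The \textit{mobile crowdsourcing platform} (MCSP) has to learn this dependence while it assigns tasks. Personal contexts should stay on the devices, and assessing the quality of a result may be expensive.

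Klos et al.~\cite{Klos} addressed this problem with \textit{Hierarchical Context-aware Learning} (HCL). In HCL, a \textit{local controller} (LC) on each device divides the context space into cells and estimates its worker's performance in each cell. Their main theorem bounds the regret by $O(W^2T^{\frac{2\alpha+D}{3\alpha+D}}\log T)$, where $D$ is the largest context dimension.

Optimistic algorithms are known to lower the exponent to $\frac{\alpha+D}{2\alpha+D}$, which cannot be improved. Like HCL, they compute the cell size from the smoothness, which a platform rarely knows. A wrong exponent costs a power of $T$, and in several neighboring bandit models the smoothness provably cannot be learned for free.

We show that it can be learned for free in the model of~\cite{Klos}. Our contribution has four parts.
$(i)$~We give one algorithm that attains the minimax regret for all $\alpha$ and $L$ simultaneously, with no logarithmic loss in the leading term. Its guarantee covers every modulus of continuity, and it keeps personal contexts local.
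$(ii)$~We extend the guarantee to any budget of quality assessments. With fewer assessments than~\cite{Klos} allows, the regret bound of~\cite{Klos} improves by a factor $W\log T$.
$(iii)$~We prove a lower bound that matches the leading term in $T$, $W$, $m$, $L$ and the budget.
$(iv)$~We show that adaptation requires the arrival sequence to be fixed in advance, as it is in~\cite{Klos}.
To our knowledge, $(i)$ is new even for two arms with i.i.d.\ contexts. The results are theoretical, and the constants are large and not optimized.

Sec.~\ref{sec:rel} reviews earlier work, and Sec.~\ref{sec:model} states the model. Sec.~\ref{sec:alg} presents the algorithm and Sec.~\ref{sec:ana} its guarantees. Sec.~\ref{sec:con} concludes. All proofs are in the appendices.

\section{Related Work}\label{sec:rel}
\begin{table}[!t]
\caption{Comparison with related work on nonparametric contextual bandits.}
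\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
 & \cite{Klos}, \cite{Chen} & \cite{Nika} & \cite{Slivkins} & \cite{PR} & \cite{Gur} & This work\\ \hline
Arms per Round & Several & Several & One & One & One & Several\\ \hline
Contexts & Arbitrary & Arbitrary & Arbitrary & i.i.d. & i.i.d. & Arbitrary\\ \hline
Excess over Minimax Rate in $T$ & Polynomial & $T^{\varepsilon}$ & Logarithmic & None & Polylogarithmic & None\\ \hline
Smoothness Must Be Known & Yes & Yes & Yes & Yes & No & No\\ \hline
Self-Similarity Assumed & No & No & No & No & Yes & No\\ \hline
\end{tabular}
\end{table}

Worker selection is a contextual combinatorial bandit problem with volatile arms. Table~\ref{tab} lists the closest results. With known smoothness and one arm per round, the optimal exponent is established in~\cite{RZ,PR} for i.i.d.\ contexts and in~\cite{Slivkins} for arbitrary contexts. For several volatile arms, \cite{Chen} treats submodular rewards with the exponent of~\cite{Klos}. For Lipschitz rewards, \cite{Nika} obtains $\tilde O(T^{(\bar D+1)/(\bar D+2)+\varepsilon})$, where $\bar D$ can be smaller than $D$ on benign instances. Our bounds are worst-case bounds and do not include that refinement. Recently, \cite{Qin} obtained optimal regret up to logarithms for a general function class, whose complexity is used for tuning.

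For unknown smoothness, the known results are negative or conditional. Adaptation has a polynomial cost for a continuum of arms~\cite{LC,Hadiji}, as does model selection among general policy classes~\cite{MZ}. For finitely many arms, Gur et al.~\cite{Gur} prove that one cannot adapt to the fast rates available under a margin condition with a positive exponent. Adaptive algorithms have therefore been developed under self-similarity, which bounds the approximation error from below~\cite{QY,Gur,MaCai}. The model of~\cite{Klos} has no margin condition, so our theorem is consistent with~\cite{Gur}.

Our design draws on several earlier ideas. Testing whether a richer model would help, instead of learning it, is used in~\cite{FKL}. Randomly launched auxiliary learners are used for non-stationary bandits in~\cite{AGO,WL}. The closest architecture is Zhang's algorithm for switching regret~\cite{Zhang}. It separates main rounds from test rounds by a coin, and restarts the main learner with a doubled parameter when auxiliary learners have gained enough over it. Up to logarithms, it handles the case of one arm per round with the time index as context. Our index is a variant of MOSS~\cite{AB}. Our union bound over phase schedules is a description-length argument as in~\cite{Dwork}. Random subsampling to meet an observation budget is standard~\cite{CLS}; see~\cite{Efroni} for budgeted bandits.

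Three further ingredients are needed here.
$(i)$~Context cells, unlike time intervals, are visited in an arbitrary interleaved order. We sample blocks of visits and resolve their conflicts by a priority rule.
$(ii)$~Our auxiliary learners survive restarts. Their learning cost is paid once rather than in every phase, which is essential for avoiding a logarithm.
$(iii)$~Gains are measured against the index of the last selected worker, which yields the optimal dependence on $W$ and $m$.

\section{System Model}\label{sec:model}
\subsection{Mobile Crowdsourcing Platform}
We use the model of~\cite{Klos}. There are $W$ workers, and tasks $t=1,\dots,T$ arrive one at a time. For task $t$, a nonempty set $\mathcal W_t$ of workers is available, and the MCSP selects a subset $\mathcal S_t$ of size $m_t$. Here $m_t\ge1$ is the number of workers that the task budget pays for, capped at $|\mathcal W_t|$. The MCSP knows $T$ and a bound $m\le W$ on all $m_t$. The choice $m=W$ is always valid.

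The personal context of worker $i$ and the task context together form the joint context $z_{t,i}\in[0,1]^{D_i}$, which only LC~$i$ sees. We assume $D_i\ge1$ and write $D:=\max_iD_i$. A pair $(t,i)$ with $i\in\mathcal W_t$ is called a \textit{visit}. The sequence of all $\mathcal W_t$, $m_t$ and $z_{t,i}$ is arbitrary and unknown, but fixed in advance.

\subsection{Context-Specific Worker Performance}
The performance $p_{t,i}$ is the delivered quality if worker $i$ accepts task $t$, and zero otherwise. Its mean is $\theta_{t,i}:=\theta_i(z_{t,i})$ for an unknown function $\theta_i$. We normalize so that $p_{t,i}\in[0,1]$.\footnote{For the range $[0,q_{\max}]$, apply the results to $\theta_i/q_{\max}$ and multiply the bounds by $q_{\max}$.} A performance can be observed only if the worker is selected, and observing a quality requires an assessment.

The vectors $(p_{t,i})_{i\in\mathcal W_t}$ are independent across tasks. We call the workers \textit{independent} if the entries of each vector are independent too. We cover both cases by setting
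\[
\kappa:=1\ \text{ for independent workers},\qquad \kappa:=\ln(eW/m)\ \text{ if independence is not assumed}.
\]

\subsection{Problem Formulation}
Let $\mathcal S_t^*$ consist of $m_t$ available workers with the largest means. The regret with respect to this centralized oracle is
\[
R(T):=\E\sum_{t=1}^T\Bigl(\sum_{i\in\mathcal S_t^*}\theta_{t,i}-\sum_{i\in\mathcal S_t}\theta_{t,i}\Bigr).
\]
We write $x_+:=\max\{x,0\}$, and $\log$ has base two.

\section{A Smoothness-Adaptive Hierarchical Online Learning Algorithm}\label{sec:alg}
We call the algorithm \textit{Adaptive HCL} (AHCL). A main learner starts with a coarse partition. Every finer partition is tried out on a small random part of the visits, by learners that we call \textit{pilots}. The partition is refined when the main learner delivers much less than it predicted, or when the pilots deliver much more.

\textit{Levels.} Set
\begin{equation}\label{eq:par}
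M:=mT,\quad \Lambda:=\lceil\log(T+1)\rceil,\quad N_k:=4^kW\Lambda^6,\quad \eps_k:=\sqrt{\kappa N_k/M},\quad \gamma:=1200 .
\end{equation}
Let $K$ be the smallest $k\ge0$ with $\eps_k\ge1$. Since $\eps_k=2^k\eps_0$ and $\eps_0\ge T^{-1/2}$, we have $K\le\Lambda$. Let $h_k$ be the largest integer $h$ with $\sum_ih^{D_i}\le N_k$. At level $k$, the context space of each worker is partitioned into cubes of side $1/h_k$, called cells. All workers together have at most $N_k$ such cells.

\textit{Counters.} A counter of accuracy $\eps$ stores the number $s$ and the average $\hat\theta$ of the observations given to it. Its \textit{index} is $1$ if $s=0$, and otherwise
\[
\min\{1,\hat\theta+r_\eps(s)\},\qquad r_\eps(s):=\eps\Bigl(\frac{\kappa}{s\eps^2}\Bigr)^{3/4}.
\]

\textit{Main learner.} AHCL runs in phases $k=0,1,\dots$, up to at most $K$. In phase $k$, each level-$k$ cell has an initially empty counter of accuracy $\eps_k$. Let $U_{t,i}$ be the index of the cell containing $z_{t,i}$. Let $\mathcal S_t^0$ consist of the $m_t$ available workers with the largest indices, with ties broken by worker number. Define
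\[
\lambda_t:=\min_{i\in\mathcal S_t^0}U_{t,i},\qquad V_{t,i}:=\max\{U_{t,i},\lambda_t\}.
\]

\textit{Pilots.} A \textit{type} is a pair of integers $(l,j)$ with $l\ge1$, $j\ge2$ and $l+j<K$. Its level is $l$. Its scale, block length and sampling probability are
\begin{equation}\label{eq:type}
\Delta_{l,j}:=\eps_{l+j},\qquad b_{l,j}:=\Bigl\lceil\frac{j^2\,WT}{2^jN_l}\Bigr\rceil,\qquad \pi_l:=\frac1{2^lm\Lambda}.
\end{equation}
For each type, the visits to each level-$l$ cell are cut chronologically into \textit{blocks} of $b_{l,j}$ visits; the last block may be shorter. At its first visit, a block independently becomes a pilot with probability $\pi_l$. A pilot has its own counter of accuracy $\Delta_{l,j}$, which is never reset. In phase $k$, a pilot with current index $I$ \textit{bids} at a visit $(t,i)$ of its block if
\begin{equation}\label{eq:bid}
l>k\qquad\text{and}\qquad I\ge V_{t,i}+6\Delta_{l,j}.
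\end{equation}
Blocks of larger scale have higher \textit{priority}. Ties are broken by level, then by worker number, then by the time of the first visit.

Alg.~\ref{alg:lc} and Alg.~\ref{alg:mcsp} give the details. The main counters are updated only in learning tasks, and the pilots only in trial tasks. The MCSP keeps the shortfall $H$ of the main learner and the importance-weighted gain $G_l$ of each level.

\begin{algorithm}[!ht]
\caption{AHCL@LC: Local Controller $i$.}\label{alg:lc}
\begin{algorithmic}[1]
\For{each task $t$ with $i\in\mathcal W_t$}
\State Receive the task context and the phase $k$; if $k$ is new, start empty main counters
\State Observe $z_{t,i}$; add the visit to its block of each type; draw the coins of new blocks
\State Send $U_{t,i}$
\State If $\lambda_t$ is broadcast, send the type of the highest-priority pilot satisfying \eqref{eq:bid}, if any
\If{worker $i$ is selected}
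\State Observe and report $p_{t,i}$
\State In a learning task, give $p_{t,i}$ to the main counter of the current cell
\State In a trial task, give $p_{t,i}$ to the served pilot if it belongs to worker $i$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!ht]
\caption{AHCL@MCSP: Worker Selection.}\label{alg:mcsp}
\begin{algorithmic}[1]
\State Set $k=0$, $H=0$ and $G_l=0$ for all $l$
\For{$t=1,\dots,T$}
\State Broadcast the task context and $k$; receive the indices; compute $\mathcal S_t^0$ and $\lambda_t$
\State Set $\mathcal S_t=\mathcal S_t^0$ and $\Delta_t=0$
\State By a fair coin, declare $t$ a \textit{learning task} or a \textit{trial task}
\State In a trial task, broadcast $\lambda_t$ and collect the bids
\If{there is a bid}
\State \textit{Serve} the bidding pilot of highest priority; call its worker $i_t$, its level $l_t$ and its scale $\Delta_t$
\State If $i_t\notin\mathcal S_t$, let $i_t$ replace a member of $\mathcal S_t$ with index $\lambda_t$
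\EndIf
\State Select $\mathcal S_t$ and receive the performances
\State Add $\sum_{i\in\mathcal S_t}(V_{t,i}-p_{t,i})+36m\Delta_t$ to $H$
\State If a pilot was served, add $(p_{t,i_t}-V_{t,i_t}-2\Delta_t)/\pi_{l_t}$ to $G_{l_t}$
\If{$k<K$, and $H$ or some $G_l$ exceeds $\gamma M\eps_k$}
\State Increase $k$ by one; reset $H$ and all $G_l$ to zero
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:ana}
\subsection{Upper Bound on Regret}
For an integer $h\ge1$, define the modulus of continuity
\[
\omega(h):=\max_i\ \sup\{|\theta_i(z)-\theta_i(z')|:\|z-z'\|_\infty\le1/h\}.
\]
The following assumption is the one made in~\cite{Klos}. It implies $\omega(h)\le\sqrt D\,Lh^{-\alpha}$.

\begin{Assumption}[H\"older continuity]\label{ass}
For some $L>0$ and $\alpha\in(0,1]$, we have $|\theta_i(z)-\theta_i(z')|\le L\|z-z'\|_2^\alpha$ for all $i,z,z'$.
\end{Assumption}

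\begin{Theorem}[Bound for $R(T)$]\label{thm:main}
There is a universal constant $C$ such that, for every arrival sequence and all functions $\theta_i$, AHCL satisfies
\begin{equation}\label{eq:oracle}
R(T)\le C\inf_{h\in\mathbb N}\Bigl\{\sqrt{\kappa\, mT\textstyle\sum_ih^{D_i}}+mT\,\omega(h)\Bigr\}+C\sqrt{\kappa WmT}\,\log^3(2T).
\end{equation}
In particular, for every pair $(\alpha,L)$ for which Assumption~\ref{ass} holds,
\begin{equation}\label{eq:holder}
R(T)\le C\sqrt D\,L^{\frac D{2\alpha+D}}(\kappa W)^{\frac\alpha{2\alpha+D}}(mT)^{\frac{\alpha+D}{2\alpha+D}}+C\sqrt{\kappa WmT}\,\log^3(2T).
\end{equation}
\end{Theorem}

Appendix~\ref{app:main} contains the proof. AHCL uses none of $\alpha$, $L$ and $\omega$. Since $\frac{\alpha+D}{2\alpha+D}\ge\frac23$, the last term of \eqref{eq:holder} is always of lower order in $T$.

\subsection{Local Storage and Communication Requirements}
An LC updates $O(\Lambda^2)$ numbers per task, so it stores $O(T\Lambda^2)$ numbers in the worst case. This is more than HCL needs. It sends at most three messages per task: an index, a type and a performance. It never sends a context, but in contrast to HCL it does report observed performances.

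\subsection{Worker Quality Assessment Requirements}
As stated, AHCL assesses every selected worker. Running it on a random subsequence of the tasks meets any smaller budget.

\begin{Corollary}[Bound for $R(T)$ with $B$ assessments]\label{cor}
Let $m\le B\le mT$. There is a variant of AHCL, also independent of $\alpha$ and $L$, that makes at most $B$ assessments in total and at most $B/m$ per worker. Under Assumption~\ref{ass} it satisfies, with a universal constant $C'$,
\[
R(T)\le C'mT\Bigl[\sqrt D\,L^{\frac D{2\alpha+D}}\Bigl(\frac{\kappa W}B\Bigr)^{\frac\alpha{2\alpha+D}}+\sqrt{\frac{\kappa W}B}\,\log^3(2B)\Bigr].
\]
\end{Corollary}

The proof is in Appendix~\ref{app:cor}. To compare with~\cite{Klos}, let all $D_i=D$ and $\beta:=\frac{2\alpha+D}{3\alpha+D}$. HCL guarantees regret $O(W^2T^\beta\log T)$ with $O(T^\beta\log T)$ assessments per worker. Taking $B=mT^\beta$ and using $\kappa\le W/m$, Corollary~\ref{cor} gives regret $O(WT^\beta)$ with at most $T^\beta$ assessments per worker.

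\subsection{Lower Bounds on Regret}
\begin{Theorem}[Lower bound for $R(T)$]\label{thm:low}
Let $W\ge2$, $D_i=D$ for all $i$, and $m\le B\le mT$. Consider any algorithm that makes at most $B$ assessments in expectation. It may be centralized and may know $\alpha$, $L$ and the arrival sequence. Then there is an instance with independent workers that satisfies Assumption~\ref{ass} and has
\[
R(T)\ge\frac{mT}{144}\min\Bigl\{1,\ \max\Bigl\{L^{\frac D{2\alpha+D}}\Bigl(\frac WB\Bigr)^{\frac\alpha{2\alpha+D}},\sqrt{\frac WB}\Bigr\}\Bigr\}.
\]
\end{Theorem}

The choice $B=mT$ imposes no restriction. For independent workers, the leading terms in \eqref{eq:holder} and in Corollary~\ref{cor} are thus optimal up to a factor $O(\sqrt D)$. The next result shows why the arrival sequence must be fixed in advance.

\begin{Proposition}[Reactive arrivals]\label{prop}
Let $W=2$, $m=1$, $D_1=D_2=D$ and $0<\alpha<1$, and allow contexts to depend on past selections. Suppose that an algorithm has regret at most $R_0$, where $R_0\ge1$, whenever $\theta_1$ and $\theta_2$ are constant. Then its regret is at least $\frac T{64}(16R_0)^{-\alpha/(D-\alpha)}$ on some instance that satisfies Assumption~\ref{ass} with $L=1$.
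\end{Proposition}

If $R_0=O(T^a)$ with $a<1$, this exceeds $T^{\frac{\alpha+D}{2\alpha+D}}$ by a power of $T$ whenever $\alpha<D(1-a)/(1+2a)$. Both lower bounds are proved in Appendix~\ref{app:low}.

\section{Conclusion}\label{sec:con}
A hierarchical learner can match the minimax regret of a centralized learner that knows the smoothness, for any budget of quality assessments. For independent workers and fixed dimension, the loss is a constant factor and an additive term of lower order. We leave open whether the logarithms in that term can be removed, and whether the storage can be reduced to that of HCL.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $k^*$ be the smallest $k$ with $\omega(h_k)\le\eps_k$. Then $k^*\le K$, and $\omega(h_l)\le\eps_l$ for all $l\ge k^*$. We will show that
\begin{equation}\label{eq:goal}
R(T)\le2\cdot10^5\,M\eps_{k^*}.
\end{equation}
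This is trivial if $k^*=K$, so assume $k^*<K$. In particular, $\eps_0<1$. Call phase $k$ \textit{coarse} if $k<k^*$ and \textit{fine} otherwise. Write $R(T)=R_{\rm co}+R_{\rm fi}$ accordingly.

Let $\tau_k$ be the set of tasks in phase $k$, and set
\[
\mathcal E_k:=\{\tau_k\ne\emptyset\},\qquad u_k:=M\eps_k\Pr(\mathcal E_k).
\]
The blocks depend only on the arrival sequence, so we may regard all block coins as drawn before the first task. Let $\mathcal H_k$ denote the history before phase $k$, including all these coins.

The set $\mathcal S_t^0$ contains $m_t$ largest values of $V_{t,\cdot}$. So does $\mathcal S_t$, because a replacement exchanges two workers with $V_{t,i}=\lambda_t$. Hence the regret of task $t$ is at most $d_t+a_t$, where
\[
d_t:=\sum_{i\in\mathcal S_t^*}(\theta_{t,i}-V_{t,i})_+,\qquad a_t:=\sum_{i\in\mathcal S_t}(V_{t,i}-\theta_{t,i}).
\]
If a pilot with index $I$ is served at task $t$, let $g_t:=\theta_{t,i_t}-V_{t,i_t}$ and $y_t:=(I-\theta_{t,i_t}-3\Delta_t)_+$. Otherwise let $g_t=y_t=0$. By \eqref{eq:bid},
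\begin{equation}\label{eq:served}
g_t+y_t\ge3\Delta_t .
\end{equation}

We often use the identity $\kappa N_l/\eps_l=M\eps_l$. Every type has $4^jN_l<M\le WT$, so the rounding in \eqref{eq:type} costs a factor of at most two. Thus $b_{l,j}\Delta_{l,j}$ lies between $j^2\kappa W/(m\eps_l)$ and twice that value. For every level $l$, this gives
\begin{equation}\label{eq:small}
\sum_j\frac1{\pi_l\Delta_{l,j}}\le\sum_j\frac{b_{l,j}\Delta_{l,j}}{\pi_l}\le\frac{\kappa W\Lambda}{\eps_0}\sum_{j<\Lambda}2j^2\le\frac{M\eps_0}{\Lambda^2}.
\end{equation}

We first study a single counter. Call a counter of accuracy $\eps\le1$ \textit{valid} if $\theta_i$ varies by at most $\eps$ on its cell $q$. Let $I_s$ be its index after $s$ observations, and let $\mu_s$ be the value $\theta_{t,i}$ at its $s$-th observation. Define its total overestimation and largest underestimation by
\[
Y:=\sum_{s\ge1}(I_{s-1}-\mu_s-3\eps)_+,\qquad \Xi:=\max_{s\ge0}\Bigl(\sup_q\theta_i-I_s\Bigr),
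\]
where $s$ ranges up to the number of observations made.

\begin{Lemma}[Valid counters]\label{lem:counter}
Suppose that each observation is chosen before the performances of its task are revealed. Let $x\ge\eps$ and $\delta(x):=2e^{1-\kappa}\eps^2/x^2$. Conditionally on all that was revealed before the counters started:
\begin{enumerate}
\item[(a)] A valid counter has $\E Y\le6\kappa/\eps$.
\item[(b)] A valid counter has $\Pr(\Xi>\eps+x)\le\delta(x)$.
\item[(c)] For independent workers, $n$ given valid counters of accuracy $\eps$ that belong to distinct workers all have $\Xi>\eps+x$ with probability at most $\delta(x)^n$.
\end{enumerate}
\end{Lemma}

\begin{IEEEproof}
Let $\Gamma_s$ be the sum of the first $s$ observations minus $\mu_1+\dots+\mu_s$, held constant after the last observation. A centered variable $\eta$ with range of length one satisfies $\E e^{\phi\eta}\le e^{\phi^2/8}$~\cite{Hoeffding}. So $\exp(\phi\Gamma_s-\phi^2s/8)$ is a supermartingale for every real $\phi$. Let $n_0:=\kappa/\eps^2$.

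(a) By validity,
\[
Y\le1+\sum_{s\ge1}(r_\eps(s)-\eps)_++\sum_{s\ge1}(\Gamma_s/s-\eps)_+ .
\]
The first sum is at most $\sum_{s\le n_0}\eps(n_0/s)^{3/4}\le4\kappa/\eps$. The second has expectation at most $\int_\eps^\infty\sum_{s\ge1}e^{-2sv^2}dv\le\int_\eps^\infty\frac{dv}{2v^2}=\frac1{2\eps}$. Since $1\le\kappa/\eps$, (a) follows.

(b) Let $\bar x:=x/\eps\ge1$. For $\nu\in\{2^n:n\in\mathbb Z\}$, set $n_\nu:=2\nu n_0$, $A_\nu:=\eps n_0(\nu^{1/4}+\nu\bar x)$ and $\phi_\nu:=4A_\nu/n_\nu$. Consider the nonnegative supermartingale
\[
\Phi_s:=\sum_\nu e^{-2A_\nu^2/n_\nu}\exp(-\phi_\nu\Gamma_s-\phi_\nu^2s/8).
\]
If $\Xi>\eps+x$, then $-\Gamma_s>s\,r_\eps(s)+sx$ for some $s\ge1$. Choose $\nu$ with $\nu n_0\le s<n_\nu$. Then $-\Gamma_s\ge A_\nu$, so the term of $\Phi_s$ indexed by $\nu$ is at least one.

It remains to bound $\Phi_0$. Since $\kappa\ge1$ and $\nu^{-1/2}+\nu\bar x^2\ge1$,
\[
2A_\nu^2/n_\nu\ge\kappa(\nu^{-1/2}+\nu\bar x^2)\ge\kappa-1+\nu^{-1/2}+\nu\bar x^2 .
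\]
Using $e^{-v}\le1/(2v)$ with $v=\nu\bar x^2$, we obtain
\[
\Phi_0\le\frac{e^{1-\kappa}}{2\bar x^2}\sum_\nu\nu^{-1}e^{-\nu^{-1/2}}\le\frac{e^{1-\kappa}}{\bar x^2}\int_0^\infty e^{-\sqrt v}\,dv=\delta(x).
\]
Stop $\Phi$ when it first reaches one and apply Markov's inequality.

(c) Index the $n$ stopped supermartingales by tasks. Given the past and the selection for a task, their updates are independent. Their product is therefore a supermartingale. It starts at a value of at most $\delta(x)^n$, and it ends at a value of at least one on the event in question.
\end{IEEEproof}

All pilots of a level $l\ge k^*$ are valid. Type $(l,j)$ has at most $N_l+WT/b_{l,j}\le N_l(1+2^j/j^2)$ blocks. By Lemma~\ref{lem:counter}(a), for $l\ge k^*$,
\begin{equation}\label{eq:cost}
\E\sum_{t:\,l_t=l}y_t\le6\pi_lM\eps_l\sum_{j\ge2}(2^{-j}+j^{-2})\le7\pi_lM\eps_l=\frac{7M\eps_0}{m\Lambda}.
\end{equation}

The next lemma shows that, in a fine phase, effectively only $O(m)$ workers can exceed their values $V_{t,i}$.

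\begin{Lemma}[Underestimation in fine phases]\label{lem:under}
There are deterministic weights $w_{t,i}\in[0,1]$ with $\sum_{i\in\mathcal W_t}w_{t,i}\le5m$ such that, for $k^*\le k<K$ and $v\ge8\eps_k$,
\[
\E\bigl[1_{\{t\in\tau_k\}}(\theta_{t,i}-V_{t,i}-v)_+\,\big|\,\mathcal H_k\bigr]\le\frac{3w_{t,i}\eps_k^2}{v}\,1_{\mathcal E_k}.
\]
\end{Lemma}

\begin{IEEEproof}
Condition on $\mathcal H_k$ and assume $\mathcal E_k$. It suffices to show that, for $x\ge7\eps_k$, the event
\[
\mathcal A:=\{t\in\tau_k,\ \theta_{t,i}-V_{t,i}>\eps_k+x\}
\]
has probability at most $2w_{t,i}\eps_k^2/x^2$. Integrating over $x\ge v-\eps_k$ then gives the claim.

The level-$k$ cells visited at task $t$ are deterministic, and their main counters are valid. On $\mathcal A$, the counter of worker $i$ has $\Xi>\eps_k+x$. Hence $\Pr(\mathcal A)\le\delta(x)$. If $\kappa=\ln(eW/m)$, we can therefore take $w_{t,i}=m/W$.

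For independent workers, rank $\mathcal W_t$ by decreasing mean, and let $r$ be the rank of $i$. If $r\le4m$, take $w_{t,i}=1$. Suppose that $r>4m$. On $\mathcal A$ we have $\lambda_t<\theta_{t,i}-\eps_k-x$, and fewer than $m$ workers have an index above $\lambda_t$. So at least $r/2$ of the $r$ best workers have counters with $\Xi>\eps_k+x$. Since $\delta(x)\le1/16$, Lemma~\ref{lem:counter}(c) and a union bound give
\[
\Pr(\mathcal A)\le2^r\delta(x)^{r/2}\le2^{4-r}\delta(x).
\]
Take $w_{t,i}=2^{4-r}$. The weights sum to at most $4m+1\le5m$.
\end{IEEEproof}

We can now show that AHCL is unlikely to refine far beyond level $k^*$.

\begin{Lemma}[Bound for $R_{\rm fi}$]\label{lem:fine}
$R_{\rm fi}\le1026\,M\eps_{k^*}$.
\end{Lemma}

\begin{IEEEproof}
Fix $k$ with $k^*\le k<K$. Let $o_t:=\sum_{i\in\mathcal S_t^0}(U_{t,i}-\theta_{t,i})_+$ and $f_t:=(g_t-\Delta_t)_+$. By \eqref{eq:served}, we have $a_t\le o_t+y_t$ and $2\Delta_t\le f_t+y_t$. Therefore
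\[
a_t+36m\Delta_t\le o_t+19m\,y_t+18m\,f_t .
\]
Since $m\le1/\pi_l$, the sum of the left side over any initial part of $\tau_k$ is at most
\[
Z_k:=\sum_{t\in\tau_k}(o_t+19m\,y_t)+18F_k,\qquad\text{where } F_k:=\sum_{l>k}\ \sum_{t\in\tau_k:\,l_t=l}\frac{f_t}{\pi_l}.
\]

\textit{Step 1: the mean of $Z_k$.} The variable $1_{\{t\in\tau_k\}}o_t$ is determined before the coin of task $t$ is tossed. Its expected sum is thus twice its expected sum over learning tasks. Lemma~\ref{lem:counter}(a) yields
\[
\E\sum_{t\in\tau_k}o_t\le2\Bigl(3M\eps_k+\frac{6\kappa N_k}{\eps_k}\Bigr)\Pr(\mathcal E_k)=18u_k .
\]
Let $J_{l,j}$ be the total weight $w_{t,i}$ of the visits in all pilots of type $(l,j)$. It depends only on the block coins. With $\mu:=5\pi_lM$, its mean is at most $\mu$ and its variance is at most $\mu b_{l,j}$. The inequality $(v-\mu)_+\le v^2/(4\mu)$, applied to $v=J_{l,j}-\E J_{l,j}$, gives
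\[
\E[1_{\mathcal E_k}J_{l,j}]\le10\pi_lM\Pr(\mathcal E_k)+b_{l,j}/4 .
\]
For $l>k$ we have $\Delta_{l,j}\ge8\eps_k$. Apply Lemma~\ref{lem:under} with $v=\Delta_{l,j}$ to every visit of every pilot, served or not. Together with \eqref{eq:small}, this gives
\[
\E F_k\le\sum_{l>k}\sum_j\frac{3\eps_k^2}{\pi_l\Delta_{l,j}}\Bigl(10\pi_lM\Pr(\mathcal E_k)+\frac{b_{l,j}}4\Bigr)\le15u_k+\frac{3M\eps_0}{256\Lambda}.
\]
Set $e_k:=19m\E\sum_{t\in\tau_k}y_t+2M\eps_0/\Lambda$. Then
\begin{equation}\label{eq:Z}
\E Z_k\le288u_k+e_k-M\eps_0/\Lambda .
\end{equation}
Only levels above $k^*$ are served in fine phases. Hence \eqref{eq:cost} gives $\sum_{k=k^*}^{K-1}e_k\le135M\eps_0$.

\textit{Step 2: the noise in the tests.} Let $\xi$ be the largest partial sum of $\sum_{i\in\mathcal S_t}(\theta_{t,i}-p_{t,i})$ along $\tau_k$. Here and below, the empty sum is included. The increments are martingale differences with variance at most $m^2/4$. Doob's $L^2$ inequality gives $\E\xi\le m\sqrt T\Pr(\mathcal E_k)\le u_k$.

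Let $\xi_{l,j}$ be the largest partial sum of $p_{t,i_t}-\theta_{t,i_t}-\Delta_{l,j}$ along the tasks of $\tau_k$ in which type $(l,j)$ is served. The exponential of $8\Delta_{l,j}$ times the partial sum is a supermartingale. Hence $\Pr(\xi_{l,j}>v)\le e^{-8\Delta_{l,j}v}$ and $\E\xi_{l,j}\le1/(8\Delta_{l,j})$. By \eqref{eq:small}, the variable $\zeta_k:=\xi+\sum_{l,j}\xi_{l,j}/\pi_l$ satisfies $\E\zeta_k\le u_k+M\eps_0/\Lambda$.

\textit{Step 3: summing over phases.} Throughout phase $k$, the statistic $H$ and all $G_l$ are at most $Z_k+\zeta_k$. So $\mathcal E_{k+1}$ implies $Z_k+\zeta_k>\gamma M\eps_k$. By Markov's inequality and \eqref{eq:Z},
\[
u_{k+1}\le\frac2\gamma(289u_k+e_k)\le\frac{u_k}2+\frac{e_k}{600}.
\]
Summing and using $u_{k^*}\le M\eps_{k^*}$ gives $\sum_{k=k^*}^Ku_k\le3M\eps_{k^*}$.

The sets $\mathcal S_t^*$ are deterministic, so Lemma~\ref{lem:under} with $v=8\eps_k$ gives $\E\sum_{t\in\tau_k}d_t\le9u_k$. The regret of phase $k<K$ is thus at most $9u_k+\E Z_k\le297u_k+e_k$. The regret of phase $K$ is at most $M\Pr(\mathcal E_K)\le u_K$. The total is at most $(3\cdot297+135)M\eps_{k^*}$.
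\end{IEEEproof}

We turn to the coarse phases, which exist only if $k^*\ge1$. For the next two lemmas, fix $l:=k^*$ and let $\tau:=\bigcup_{k<l}\tau_k$. For each type $(l,j)$, define two counts:
\begin{itemize}
\item $X_j$ is the number of visits $(t,i)$ such that $t\in\tau$ is a trial task, $\theta_{t,i}-V_{t,i}\ge9\Delta_{l,j}$ and $\Delta_t<\Delta_{l,j}$.
\item $Q_j$ is the number of tasks in $\tau$ in which a pilot of type $(l,j)$ is served.
\end{itemize}
The key step is that many missed opportunities force many services.

\begin{Lemma}[Sampling]\label{lem:sample}
$\E X_j\le\dfrac4{\pi_l}\bigl(\E Q_j+\Lambda^2b_{l,j}\bigr)$.
\end{Lemma}

\begin{IEEEproof}
Write $b:=b_{l,j}$ and $\Delta:=\Delta_{l,j}$. A \textit{schedule} is a nondecreasing map $\sigma:\{1,\dots,T\}\to\{0,\dots,K\}$. There are at most $(T+1)^K\le e^{\Lambda^2}$ schedules. For a fixed $\sigma$, consider the run that ignores the tests and places task $t$ in phase $\sigma(t)$. It uses the same performances and coins as the true run. Let $X_j^\sigma$ and $Q_j^\sigma$ be its counts.

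We reveal the randomness of this run in a different order. First reveal all task coins and the performances of all learning tasks, and call this information $\mathcal G_0$. It determines every $U_{t,i}$ and $V_{t,i}$. Next, number the blocks of all types by $n=1,2,\dots$ in order of decreasing priority. For block $n$, reveal its coin and then, chronologically, the performances of the tasks in which it is served. This yields $\mathcal G_n$.

This order is well defined. Whether a pilot is served at a task depends only on $\mathcal G_0$, on its own earlier observations, and on whether a pilot of higher priority is served there. Each performance vector is chosen for revelation on the basis of what has already been revealed. Hence the unrevealed vectors and coins remain independent, with their original laws. Block $n$ is served only at tasks not yet revealed, so Lemma~\ref{lem:counter} applies to it conditionally on $\mathcal G_{n-1}$ and its coin.

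Let block $n$ have type $(l,j)$. Let $x_n$ be the number of its visits $(t,i)$ such that $t$ is a trial task, $\sigma(t)<l$, $\theta_{t,i}-V_{t,i}\ge9\Delta$, and no pilot of higher priority is served at $t$. Then $x_n\le b$, and $x_n$ is determined by $\mathcal G_{n-1}$. Pilots of higher priority have scale at least $\Delta$, so $X_j^\sigma\le\sum_nx_n$, where the sum is over blocks of type $(l,j)$.

Let $\chi_n$ indicate that block $n$ is a pilot and that its counter has $\Xi\le3\Delta$. Lemma~\ref{lem:counter}(b) with $x=2\Delta$ gives $\Pr(\chi_n=1\mid\mathcal G_{n-1})\ge\pi_l/2$. If $\chi_n=1$, then at each of the $x_n$ visits the index is at least $\theta_{t,i}-3\Delta\ge V_{t,i}+6\Delta$. The pilot then bids and is served. Hence $Q_j^\sigma\ge\sum_n\chi_nx_n$.

Since $1-e^{-v}\ge v/2$ on $[0,1]$,
\[
\E[e^{-\chi_nx_n/b}\mid\mathcal G_{n-1}]\le1-\frac{\pi_lx_n}{4b}\le e^{-\pi_lx_n/(4b)} .
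\]
Iterating over $n$ gives $\E\exp\bigl((\pi_lX_j^\sigma/4-Q_j^\sigma)/b\bigr)\le1$.

On every sample path, the true run coincides with the run for its own schedule. Summing over schedules gives $\E\exp\bigl((\pi_lX_j/4-Q_j)/b\bigr)\le e^{\Lambda^2}$. Jensen's inequality completes the proof.
\end{IEEEproof}

\begin{Lemma}[Bound for $R_{\rm co}$]\label{lem:coarse}
$R_{\rm co}\le1.8\cdot10^5\,M\eps_{k^*}$.
\end{Lemma}

\begin{IEEEproof}
At the end of phase $k<l$, each statistic exceeds $\gamma M\eps_k$ by at most one increment. The increments of $H$ are at most $37m\le37M\eps_k$. Those of $G_l$ are at most $1/\pi_l$. We have $l/\pi_l\le2^lm\Lambda^2\le M\eps_l$, because $M\eps_0\ge M\eps_0^2\ge W\Lambda^6$. Also $\sum_{k<l}\eps_k\le\eps_l$.

Sum the final values of the statistics over the coarse phases and take expectations. The phase, the selection and the served pilot are chosen before the performances of a task are revealed, so each performance may be replaced by its mean. We obtain
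\begin{align}
\E\sum_{t\in\tau}(a_t+36m\Delta_t)&\le(\gamma+37)M\eps_l,\label{eq:H}\\
\frac1{\pi_l}\E\sum_{t\in\tau:\,l_t=l}(g_t-2\Delta_t)&\le(\gamma+1)M\eps_l.\label{eq:G}
\end{align}
By \eqref{eq:served}, $\Delta_t\le(g_t-2\Delta_t)+y_t$. So \eqref{eq:G} and \eqref{eq:cost} give $\pi_l^{-1}\sum_j\Delta_{l,j}\E Q_j\le(\gamma+8)M\eps_l$. Lemma~\ref{lem:sample} and \eqref{eq:small} then give
\begin{equation}\label{eq:X}
\sum_j\Delta_{l,j}\E X_j\le4(\gamma+9)M\eps_l .
\end{equation}

Consider a trial task $t\in\tau$ and a worker $i\in\mathcal S_t^*$ with $\theta_{t,i}-V_{t,i}\ge36\eps_l$. There is a $j\ge2$ with $9\eps_{l+j}\le\theta_{t,i}-V_{t,i}<18\eps_{l+j}$. Since $\eps_{l+j}\le1/9$, the pair $(l,j)$ is a type. Either $\Delta_t\ge\Delta_{l,j}$, in which case $\theta_{t,i}-V_{t,i}<18\Delta_t$, or the visit is counted in $X_j$. Therefore
\[
\sum_{t\in\tau\text{ trial}}d_t\le36M\eps_l+18m\sum_{t\in\tau}\Delta_t+18\sum_j\Delta_{l,j}X_j .
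\]
The variable $1_{\{t\in\tau\}}d_t$ is determined before the coin of task $t$ is tossed. So $\E\sum_{t\in\tau}d_t$ is twice the expectation of the left side. With \eqref{eq:H} and \eqref{eq:X},
\[
R_{\rm co}\le\E\sum_{t\in\tau}(d_t+a_t)\le\bigl(72+(\gamma+37)+144(\gamma+9)\bigr)M\eps_l\le1.8\cdot10^5M\eps_l .
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:fine} and~\ref{lem:coarse} give \eqref{eq:goal}. Fix an integer $h\ge1$ and let
\[
x:=\max\Bigl\{\eps_0,\ \sqrt{\kappa\textstyle\sum_ih^{D_i}/M},\ \omega(h)\Bigr\}.
\]
Let $k\ge0$ be the smallest integer with $\eps_k\ge x$, so that $\eps_k\le2x$. Then $N_k\ge\sum_ih^{D_i}$, which gives $h_k\ge h$ and $\omega(h_k)\le\omega(h)\le\eps_k$. Hence $\eps_{k^*}\le2x$. Since $M\eps_0=\Lambda^3\sqrt{\kappa WM}$ and $\Lambda\le\log(2T)$, this proves \eqref{eq:oracle}.

For \eqref{eq:holder}, let $n:=M/(\kappa W)$ and $\bar h:=(L^2n)^{1/(2\alpha+D)}$. The expression in braces in \eqref{eq:oracle} is at most $M(\sqrt{h^D/n}+\sqrt DLh^{-\alpha})$. If $\bar h\ge1$, the choice $h=\lfloor\bar h\rfloor\ge\bar h/2$ bounds this by $3\sqrt D\,ML\bar h^{-\alpha}$. If $\bar h<1$, the choice $h=1$ bounds it by $\sqrt{\kappa WM}+\sqrt D\,ML\bar h^{-\alpha}$. Finally, $L\bar h^{-\alpha}=L^{\frac D{2\alpha+D}}n^{-\frac\alpha{2\alpha+D}}$.
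\end{IEEEproof}

\section{Proof of Corollary~\ref{cor}}\label{app:cor}
\begin{IEEEproof}
Let $T':=\lfloor B/m\rfloor$ and $g:=\lceil T/T'\rceil\le2T/T'$. Append dummy tasks with one available worker, and split the tasks into $T'$ consecutive groups of size $g$. In each group, mark one position independently and uniformly at random.

Run AHCL with horizon $T'$ on the marked tasks, and postpone each update of its state to the end of the group. For an unmarked task, select workers as AHCL would if this were its next task, using fresh coins, but make no assessment and no update. Each worker is assessed at most $T'\le B/m$ times, and the total is at most $mT'\le B$.

The state at the start of a group is independent of the marked position in that group. So the expected regret of the group is $g$ times that of its marked task. Given all marks, the marked tasks form a fixed arrival sequence, to which Theorem~\ref{thm:main} applies. Multiply \eqref{eq:holder} for horizon $T'$ by $g$ and use $B/2\le mT'\le B$.
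\end{IEEEproof}

\section{Proofs of the Lower Bounds}\label{app:low}
Both proofs prescribe $\theta_i$ on finitely many points $z'$, subject to the H\"older condition. Such values extend to the whole cube by taking $\min_{z'}\{\theta_i(z')+L\|z-z'\|_2^\alpha\}$ and clipping to $[0,1]$. Workers always accept, and qualities are independent Bernoulli variables.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:low}]
We use the standard hypercube argument; compare~\cite{RZ}. Let
\[
\rho:=L^{\frac D{2\alpha+D}}(W/B)^{\frac\alpha{2\alpha+D}},\qquad\delta:=\tfrac1{12}\min\{1,\max\{\rho,\sqrt{W/B}\}\},\qquad h:=\lceil(L/(2\delta))^{1/\alpha}\rceil .
\]
The cube contains a grid of $h^D$ points with mutual distances at least $(2\delta/L)^{1/\alpha}$. Any values in $[\frac12-\delta,\frac12+\delta]$ on this grid satisfy the H\"older condition. Moreover, $h^D\ge144\delta^2B/W$. This is clear if $12\delta\le\sqrt{W/B}$. Otherwise $12\delta\le\rho$, and $h^D\ge(L/\rho)^{D/\alpha}=\rho^2B/W$.

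Let $n:=\min\{m,\lfloor W/2\rfloor\}\ge m/3$. Form $\lfloor W/(2n)\rfloor\ge W/(4n)$ disjoint teams, each made of $n$ pairs of workers. A \textit{situation} consists of a team and a grid point. In it, exactly that team is available, all its members have that joint context, and $m_t=n$. Let $J$ be the smaller of $T$ and the number of situations, and present $J$ situations cyclically. Then
\[
nJ\ge\min\{B/3,\ Wh^D/4\}\ge36\delta^2B .
\]

For each of the $nJ$ combinations $v$ of a presented situation and a pair in its team, draw an independent uniform sign $\sigma_v$. Give the two workers the means $\frac12+\sigma_v\delta$ and $\frac12-\sigma_v\delta$ at that grid point. Let $\psi_{t,v}\in\{-1,0,1\}$ be the selection indicator of the first worker minus that of the second. The regret of task $t$ is at least $\delta\sum_v(1-\sigma_v\psi_{t,v})$, summed over the $n$ pairs of its situation.

Let $B_v$ be the expected number of assessments belonging to $v$, averaged over all signs. Then $\sum_vB_v\le B$. Let $\mathrm{TV}_v$ be the total variation distance between the laws of the history given $\sigma_v=1$ and given $\sigma_v=-1$. Then $\E[\sigma_v\psi_{t,v}]\le\mathrm{TV}_v$.

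Flipping $\sigma_v$ affects only the assessments belonging to $v$. Each contributes Kullback--Leibler divergence $2\delta\ln\frac{1+2\delta}{1-2\delta}\le16\delta^2$. Apply the chain rule and Pinsker's inequality for fixed signs, and average by Jensen's inequality. This gives $\mathrm{TV}_v\le\sqrt{8\delta^2B_v}$. The regret averaged over the signs is therefore at least
\[
\Bigl\lfloor\frac TJ\Bigr\rfloor\delta\sum_v(1-\mathrm{TV}_v)\ge\frac{nT\delta}2\Bigl(1-\sqrt{\frac{8\delta^2B}{nJ}}\Bigr)\ge\frac{nT\delta}4\ge\frac{mT\delta}{12}.
\]
Some choice of signs attains this bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop}]
As in the switching lower bound of~\cite{MZ}, the environment moves on when the learner explores. Let $h:=\lceil(16R_0)^{1/(D-\alpha)}\rceil$ and $\delta:=h^{-\alpha}/4$. List $h^D$ grid points with spacing $1/h$. Both workers are always available and have the current grid point as their context. Whenever worker 2 is selected, the context moves to the next point, until the list is exhausted. Let $\theta_1\equiv\frac12+\frac\delta2$.

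First let $\theta_2\equiv\frac12$. The expected number of selections of worker 2 is at most $2R_0/\delta\le h^D/2$. So with probability at least $\frac12$, there are fewer than $h^D$ such selections.

Now let $\theta_2=\frac12\pm\delta$ on the grid, with independent uniform signs. This satisfies Assumption~\ref{ass} with $L=1$. Up to the $h^D$-th selection of worker 2, no point is sampled twice. Until then, the history averaged over the signs has the same law as before, and the sign at the current point is independent of the history. Given the history, either selection then has expected regret at least $\delta/4$. Hence the average regret is at least $T\delta/8\ge\frac T{64}(16R_0)^{-\alpha/(D-\alpha)}$.
\end{IEEEproof}

\end{document}
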